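# A short convergence proof for a Jacobi-type algorithm under one linear constraint and simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi, Palagi and Piacentini introduced a block Jacobi-type method with Armijo line searches for minimizing a continuously differentiable function under one linear equality and simple bounds. They showed that its limit points are stationary if every pair of variables lies in some working set and the search directions are feasible, bounded and gradient related. We give a short, self-contained proof of this theorem under the same assumptions. It rests on the mean value theorem and on the fact that two homogeneous linear equations in three or more unknowns have a nonzero solution.

**Keywords** Decomposition method · Jacobi-type iteration · Armijo line search · Working set

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathcal F} f(x),\qquad \mathcal F=\{x\in\mathbb R^n:\ a^Tx=b,\ l\le x\le u\}, \tag{1}$$

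where $a\in\mathbb R^n$, $b\in\mathbb R$, $-\infty\le l_i<u_i\le+\infty$ for all $i$, and $f$ is continuously differentiable on an open set containing $\mathcal F$. Support vector machine training and quadratic optimization over the simplex are familiar instances.

Decomposition methods for Problem (1) work on small groups of variables, called working sets. These can be chosen from first-order information [3,6,14], cyclically or almost cyclically [2,8], or at random [10], and several of them can be treated in parallel [7,9]. For their Jacobi-type algorithm `CoJac`, Liuzzi, Palagi and Piacentini [7, Proposition 4.2] proved that every limit point is stationary. Their hypotheses are that each pair of indices lies in some working set and that the directions are feasible, bounded and gradient related. Their proof, the only one known to us, combines three results. The first is finite termination of the line search. The second is a limit argument of the classical kind (see e.g. [1]), which sends the steps to zero and extracts a convergent subsequence of directions. The third is a test for stationarity derived from a theorem of [5] on the generators of the cone of feasible directions. Related reductions to few variables have been obtained from the Karush–Kuhn–Tucker multiplier (see e.g. [3,9]), from basic solutions of a linear program [6], and from Rockafellar's conformal realizations [12] (see [10,14]).

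We prove the same theorem without any of these results. At a nonstationary point, a feasible descent direction with smallest support has at most two nonzero entries, since otherwise an entry could be removed without changing the slope. Some working set therefore contains this support. One mean value estimate then shows that the line search on that set gains a fixed amount whenever the subsequence comes close to the point. The same estimate shows that the line search terminates.

Both devices are classical. The removal of an entry is the elimination step in the usual proof of Carathéodory's theorem (see e.g. [13, Sect. 17]). Arguing by uniform decrease near a nonstationary point follows Polak [11]; see [4, Proposition 4.5] for a recent instance. Our contribution is to show that these two steps, proved here in full, make up the entire convergence proof.

Sections 2 and 3 fix the notation and describe the algorithm. Section 4 states the theorem and compares the proof with the alternatives. Section 5, which the theorem does not need, checks its assumption for two standard directions. The convergence proof is in Appendix A.

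## 2 Notation and definitions

The norm is Euclidean, and $\operatorname{supp}d=\{i: d_i\ne0\}$. A *working set* is a nonempty subset of $\{1,\dots,n\}$, and $\mathcal W$ is a fixed nonempty family of working sets, which may overlap.

For $x\in\mathcal F$, the feasible directions form the cone

$$D(x)=\{d\in\mathbb R^n:\ a^Td=0,\ \ d_i\ge0\text{ if }x_i=l_i,\ \ d_i\le0\text{ if }x_i=u_i\}.$$

Those that move only the variables of a working set $W$ form the cone

$$D_W(x)=\{d\in D(x):\ \operatorname{supp}d\subseteq W\}.$$

Thus a direction for a subproblem of [7] is written here as a vector of $\mathbb R^n$, padded with zeros.

**Definition 2.1** (*Stationary point*) A point $x\in\mathcal F$ is *stationary* if $\nabla f(x)^Td\ge0$ for all $d\in D(x)$. It is *$W$-stationary* if this inequality holds for all $d\in D_W(x)$.

In the language of [7], $W$-stationarity says that $x_W$ is stationary for the subproblem $\mathcal P_W(x)$, in which the variables outside $W$ are held fixed.

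## 3 The Jacobi-type algorithm

We recall the method of [7]. Its line search has parameters $\gamma,\delta\in(0,1)$ and $\beta_u>0$.

> **Procedure** `Step_length`$(x,d)$
>
> **Data.** $x\in\mathcal F$ and $d\in D(x)$.
>
> 1. If $\nabla f(x)^Td\ge0$, return $\alpha=0$.
> 2. Otherwise set $\beta=\min\{\beta_u,\ \sup\{t\ge 0: x+td\in\mathcal F\}\}$, and return the first of the trial steps $\alpha=\beta,\delta\beta,\delta^2\beta,\dots$ that satisfies
>
> $$f(x+\alpha d)\le f(x)+\gamma\alpha\nabla f(x)^Td. \tag{2}$$

Here $\beta>0$ because $d\in D(x)$, and the segment from $x$ to $x+\beta d$ lies in $\mathcal F$. We need one property of this procedure.

**Proposition 3.1** *Given $\bar x\in\mathcal F$ and $c,U>0$, there is $r>0$ with the following property. If $x\in\mathcal F$ and $d\in D(x)$ satisfy*

$$\|x-\bar x\|\le r,\qquad \|d\|\le U,\qquad \nabla f(x)^Td\le-c, \tag{3}$$

*then* `Step_length`$(x,d)$ *terminates and returns $\alpha\ge\min\{\beta,\delta r\}$.*

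*Proof* See Appendix A. □

Taking $\bar x=x$, $U=\|d\|$ and $c=-\nabla f(x)^Td$ shows that the procedure terminates along every descent direction. The following scheme is therefore well defined.

> **Algorithm** `CoJac`
>
> **Data.** $x^0\in\mathcal F$ and the family $\mathcal W$.
>
> **For** $k=0,1,2,\dots$
>
> 1. For each $W\in\mathcal W$, choose $d_W^k\in D_W(x^k)$ and compute $\alpha_W^k=$ `Step_length`$(x^k,d_W^k)$.
> 2. Choose any $x^{k+1}\in\mathcal F$ with $f(x^{k+1})\le\min_{W\in\mathcal W}f(x^k+\alpha_W^kd_W^k)$.

By the two steps of the algorithm and (2), for every $k$ and every $W\in\mathcal W$ we have

$$f(x^{k+1})\le f(x^k)+\gamma\alpha_W^k\nabla f(x^k)^Td_W^k\le f(x^k). \tag{4}$$

## 4 Convergence results

The two hypotheses are those of [7]. The first concerns the directions.

**Assumption 1** For each $W\in\mathcal W$ and each subsequence $\{x^k\}_{k\in K}$ converging to a point $\bar x$:

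(i) $x^k+d_W^k\in\mathcal F$ for all $k\in K$;

(ii) there is $U>0$ with $\|d_W^k\|\le U$ for all $k\in K$;

(iii) if $\bar x$ is not $W$-stationary, then $\limsup_{k\to\infty,\,k\in K}\nabla f(x^k)^Td_W^k<0$.

The second concerns the working sets.

**Pairwise Inclusion Property (PIP)** Any two indices $i,j\in\{1,\dots,n\}$ belong to a common member of $\mathcal W$.

Allowing $i=j$ adds no restriction. For $n\ge2$ every index belongs to a pair of distinct indices, and for $n=1$ the only working set is $\{1\}$.

We can now state the main theorem of [7], which is Proposition 4.2 there.

**Proposition 4.1** *Let $\mathcal W$ satisfy PIP, and let $\{x^k\}$ and $\{d_W^k\}$, $W\in\mathcal W$, be generated by Algorithm* `CoJac` *and satisfy Assumption 1. Then every limit point of $\{x^k\}$ is stationary for Problem* (1).

*Proof* See Appendix A. □

The proof has two steps: the first finds a working set and the second bounds the decrease on it. The first step needs less than each of the known reductions to few variables.

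- The generator theorem of [5] and the conformal realizations used in [10,14] represent an arbitrary direction by sparse ones. We need only one sparse direction, and we obtain it by treating the slope as a second equation.
- The linear programming approach [6] sets up an auxiliary program and takes an optimal basic solution. We minimize only the size of a support.
- The multiplier approach [3,9] sorts the indices by sign and active bound, compares the ratios $\nabla_if(x)/a_i$, and treats empty index sets separately. We make no such distinctions and never divide by $a_i$.

The second step works on the given subsequence and takes no limit of steps or directions. Proposition 3.1 alone replaces Propositions 3.1 and 4.1 of [7].

Not dividing by $a_i$ also settles a small point of generality. The theorem in [7] allows any $a\in\mathbb R^n$, but the test used in its proof [7, Proposition 6.1] tacitly requires $a_i\neq0$ for all $i$. For example, take $a=(1,0)^T$, $b=0$, the box $[-1,1]^2$ and $f(x)=x_2$. At the origin the set of test directions is empty, although $(0,-1)^T$ is a feasible descent direction. The proof below covers zero coefficients with no extra case.

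## 5 Search directions

The two directions studied in [7, Sect. 5] can be treated together through a quadratic model, as used in [14]. Fix $\sigma\ge0$ and let $d_W^k$ solve

$$\min\Big\{\nabla f(x^k)^Td+\tfrac{\sigma}{2}\|d\|^2:\ \ x^k+d\in\mathcal F,\ \operatorname{supp}d\subseteq W\Big\}. \tag{5}$$

The choice $\sigma=0$ gives the Frank–Wolfe direction, and $\sigma=1/s$ gives the projected gradient direction with parameter $s>0$. As in [7], we compare $d_W^k$ with a descent direction at the limit point.

**Proposition 5.1** *If $\sigma>0$, or if $\mathcal F$ is compact, then* (5) *has a solution, its solutions lie in $D_W(x^k)$, and they satisfy Assumption 1.*

*Proof* The feasible set of (5) is closed and contains $0$. Either it is bounded or the objective is coercive, so a solution exists. The constraints give $d_W^k\in D_W(x^k)$ and (i). Point (ii) is clear for compact $\mathcal F$. For $\sigma>0$ it follows by comparison with $d=0$, which gives $\|d_W^k\|\le2\|\nabla f(x^k)\|/\sigma$.

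For (iii), take $v\in D_W(\bar x)$ with $\nabla f(\bar x)^Tv<0$. After multiplying $v$ by a small positive number, we have $\nabla f(\bar x)^Tv+\frac\sigma2\|v\|^2<0$, and $l_i<\bar x_i+v_i<u_i$ whenever $v_i\ne0$. Then $v$ is feasible in (5) for all large $k\in K$, so

$$\nabla f(x^k)^Td_W^k\le\nabla f(x^k)^Tv+\tfrac\sigma2\|v\|^2.$$

The right-hand side has a negative limit along $K$. □

## 6 Conclusions

Under PIP and Assumption 1, stationarity of the limit points of `CoJac` follows from one elimination step and one mean value estimate.

The argument also shows why pairs appear: one equation preserves the constraint and one preserves the slope. With $m$ linear equalities in (1) and in the definition of $D(x)$, system (6) below has $m+1$ equations and nothing else changes. Proposition 4.1 therefore holds in that case too, if PIP is replaced by the requirement that every set of at most $m+1$ indices lie in some working set. This is the working set size familiar from [6,14].

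## Appendix A: Proofs of the convergence results

*Proof of Proposition 3.1* By continuity of $\nabla f$ at $\bar x$, choose $r>0$ such that

$$\|\nabla f(y)-\nabla f(z)\|\le(1-\gamma)c/U$$

for all $y,z\in\mathcal F$ within distance $(1+U)r$ of $\bar x$. Let $x,d$ satisfy (3), and let $\alpha\le r$ be a trial step. The mean value theorem gives a point $y$ between $x$ and $x+\alpha d$ with

$$\frac{f(x+\alpha d)-f(x)}{\alpha}=\nabla f(y)^Td\le\nabla f(x)^Td+(1-\gamma)c\le\gamma\nabla f(x)^Td,$$

so (2) holds. Thus only steps larger than $r$ can be rejected. The procedure therefore stops, and it returns either $\beta$ or $\delta$ times a step larger than $r$. □

*Proof of Proposition 4.1* Let $x^k\to\bar x$ along an infinite set $K$. Then $\bar x\in\mathcal F$, since $\mathcal F$ is closed. Put $g=\nabla f(\bar x)$ and suppose that $\bar x$ is not stationary.

*Step 1: choice of a working set.* Among the vectors $v\in D(\bar x)$ with $g^Tv<0$, take one whose support $I$ has the fewest elements. If $|I|\ge3$, the two equations

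$$\sum_{i\in I}a_iv_iw_i=0,\qquad \sum_{i\in I}g_iv_iw_i=0 \tag{6}$$

have a nonzero solution $w$. Dividing $w$ by an entry of largest modulus, we may assume $\max_{i\in I} w_i=1$. Set $v_i'=(1-w_i)v_i$ for $i\in I$, and $v_i'=0$ otherwise. By (6), $a^Tv'=0$ and $g^Tv'=g^Tv<0$. The factors $1-w_i$ are nonnegative, so $v'\in D(\bar x)$. One of them is zero, so $v'$ has smaller support than $v$, contrary to the choice of $v$.

Hence $|I|\le2$, and PIP gives $W\in\mathcal W$ with $I\subseteq W$. Since $v\in D_W(\bar x)$, the point $\bar x$ is not $W$-stationary.

*Step 2: a fixed decrease.* By Assumption 1(ii) and (iii), there are $c,U>0$ such that $\|d_W^k\|\le U$ and $\nabla f(x^k)^Td_W^k\le-c$ for all large $k\in K$. By (i), the first trial step is at least $\min\{1,\beta_u\}$. With $r$ from Proposition 3.1, it follows that $\alpha_W^k\ge\tau:=\min\{1,\beta_u,\delta r\}>0$ for all large $k\in K$. For these $k$, (4) gives

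$$f(x^{k+1})\le f(x^k)-\gamma\tau c.$$

By (4) again, $f(x^k)$ never increases, so $f(x^k)\to-\infty$. This contradicts $f(x^k)\to f(\bar x)$ along $K$. □
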